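# Same Ceiling, Any Ranking: Prescribing Near-Ceiling Parking Clearances at Every Reversal Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

More corrections let a driver keep more room around the car. One might expect them also to wear away the difference between backing in and driving in. Shavit (2026) observed that the definitions do not force this, and left open whether the ranking of the two directions can overturn in an actual scene. We show that it can overturn infinitely often, in any prescribed pattern.

For Shavit's car we build one bounded polygonal lot with static fit $F=0.5$ m. Let $(a_k)$ and $(b_k)$ be any nondecreasing sequences, at most $F$, for which $\sum\sqrt{F-a_k}+\sum\sqrt{F-b_k}$ is sufficiently small. We add countably many point obstacles near six points of the walls. The best forward-in clearance with $2k$ reversals is then exactly $a_k$, and the best reverse-in clearance with $2k+1$ reversals is exactly $b_k$, for every $k$.

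Two further results limit this freedom. Among perturbations of this lot near the same six points, the exponent $1/2$ cannot be raised. Among all bounded lots with single start and goal poses, it cannot be raised above $1$.

**Keywords:** parking; reversal budget; clearance; nonholonomic constraints; inverse problems

---

## 1. Introduction

A tight space can often be entered with less risk of scraping if the driver will shunt a few more times. Shavit (2026) made this exchange precise. The margin $A_K(T)$ is the best clearance available for a parking task $T$ with at most $K$ reversals. It forms a nondecreasing ladder in $K$. In his worked scene, the ladders for forward-in ($T_F$) and reverse-in ($T_R$) share a ceiling but differ at one reversal.

That leaves a question about the difference $\Delta_K=A_K(T_R)-A_K(T_F)$:

> When two ladders come from the same car in the same scene, what ties one to the other?

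Shavit gives a table of numbers in which $\Delta_K$ changes sign. He notes that a proof of monotone closure would need some coupling between the tasks, and that he has no scene producing an overtaking (§4.10 and Appendix D.1).

We give three answers. First, close to the ceiling, nothing ties the ladders together or constrains their shape. Every pair with a small enough sum of square-root deficits occurs exactly (Theorem 1). Second, the square root is the right condition for perturbations of our lot (Theorem 2). Third, some sequences converging at a power rate are not the ladder of any bounded lot with single start and goal poses (Theorem 3).

---

## 2. From bounding a ladder to prescribing it

### 2.1 Task definition

Lengths are in metres. The car is Shavit's $4.50\times1.80$ rectangle, with both overhangs $0.90$ and minimum rear-axle turning radius $R=2.70/\tan35^\circ\approx3.856$. A path consists of finitely many *runs*. Each run uses one gear and has measurable curvature bounded by $1/R$.

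The obstacle set is closed, and the *lot* is its complement. The clearance $c$ of a pose is the distance from the body to the obstacles. The clearance of a path is the minimum of $c$ along it. The margin $A_K(T)$ is the supremum of this minimum over paths with at most $K$ reversals. Its inverse $K^*(T;d)$ is the fewest reversals on a path with clearance above $d$.

The *flip* $\Phi$ turns a pose through $\pi$ about the body centre and preserves its footprint. Both tasks start at one pose. Forward-in arrives at a goal pose in forward gear. Reverse-in arrives at the flip of that pose in reverse gear. Unless stated otherwise, both tasks first move forward, as in the source. Parity then gives

$$
A_{2k+1}(T_F)=A_{2k}(T_F),\qquad A_{2k+2}(T_R)=A_{2k+1}(T_R).
\tag{1}
$$

We use two standard facts about the car without obstacles. Any two poses are joined by a shortest path with at most two reversals (Reeds & Shepp, 1990). For poses a small distance $\eta$ apart, its length is $O(\sqrt\eta)$ (see Laumond et al., 1998).

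### 2.2 Earlier work bounds the counts

Barraquand and Latombe (1993) plan paths with few reversals. Laumond et al. (1998) and Jean (2001) estimate how manoeuvre counts grow as free space shrinks. Shavit (2026) proves an inverse-square-root law for turning round in a corridor. These results begin with a scene and bound its counts. We know of no earlier result that begins with a ladder and produces the scene.

The inverse question follows Bernstein (1938), who prescribed the errors of best polynomial approximation. Square-root summability also governs the critical values of planar distance functions away from zero (Rataj & Zajíček, 2020). We use neither theorem.

We do borrow four ideas. The turning-centre coordinates appear in Shavit's Appendix B.2a. Our three-contact pose is the classical bottleneck for a rectangle rounding a corner (Moretti, 2002). The circles of §4.2 are nested as in the Tait–Kneser theorem. Appendix B adapts Dudley's (1974) approximation of convex sets.

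---

## 3. The geometry of a critical bend

### 3.1 Three contacts of a full-lock turn

Write $u_\theta=(\cos\theta,\sin\theta)$ for the heading, $n_\theta=(\sin\theta,-\cos\theta)$ for the car's right-hand normal, and $Q_\theta$ for rotation by $\theta$. If $P$ is the rear-axle midpoint, then $C=P-Rn_\theta$ is the centre of the tightest left turn. The pose $(C,\theta)$ occupies

$$
B(C,\theta)=C+Q_\theta\bigl([-0.9,\,3.6]\times[-R-0.9,\,-R+0.9]\bigr).
$$

At signed speed $v$,

$$
\dot C=(v-R\dot\theta)\,u_\theta .
\tag{2}
$$

In forward gear, therefore, $C$ either stays fixed or moves along the heading.

Call $(0,0)$ the *critical pose*. Three of its body points matter.

| Body point | Position | Radius $\rho_j=\lvert V_j\rvert$ | Outward normal |
|---|---|---|---|
| outer rear corner | $V_r=(-0.9,-R-0.9)$ | $4.840$ | $\nu_r=V_r/\rho_r=n_{-\alpha_r}$ |
| inner side, at the axle | $V_i=(0,-R+0.9)$ | $2.956$ | $\nu_i=-n_0$ |
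| outer front corner | $V_f=(3.6,-R-0.9)$ | $5.965$ | $\nu_f=V_f/\rho_f=n_{\alpha_f}$ |

Here $\alpha_r\approx10.72^\circ$ and $\alpha_f\approx37.12^\circ$. The three normals positively span the plane.

Put $p_j(a)=V_j+a\nu_j$, and call $p_j=p_j(F)$ the *contact points*, where $F=1/2$. Numerically,

$$
p_r\approx(-0.99,-5.25),\qquad p_i\approx(0,-2.46),\qquad p_f\approx(3.90,-5.15).
$$

Thus $p_i$ lies strictly inside the triangle with vertices $0,p_r,p_f$.

Consider a point obstacle, or *post*, at $o=Z+Q_\phi p_j(a)$. Let $h$ be its distance from $B(C,\theta)$. When $a-F$, $C-Z$ and $\theta-\phi$ are small,

$$
h\ge a+(\theta-\phi)^2-|C-Z|,
\tag{3}
$$

$$
h=a-\langle C-Z,Q_\theta\nu_j\rangle+O\bigl(|C-Z|^2+(\theta-\phi)^2\bigr),
\tag{4}
$$

$$
h\ge|o-C|-\rho_j\quad(j=r,f),\qquad h\ge\rho_i-|o-C|\quad(j=i).
\tag{5}
$$

Equality holds in (5) when the post is *aligned*, meaning that $o-C$ is a positive multiple of $Q_\theta V_j$.

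To check these formulas, note that $h=|o-C-Q_\theta V_j|$ at a corner and $h=\rho_i-\langle o-C,n_\theta\rangle$ at the side. At $C=Z$, the coefficient of $(\theta-\phi)^2$ is $\rho_j(\rho_j+a)/(2a)$ or $(\rho_i-a)/2$ respectively. Both exceed $1$.

### 3.2 The bend

Define a cone $I$ and a bent corridor $\mathcal B$ by

$$
I=\{z:\langle z-p_i,\nu_j\rangle\le0\text{ for }j=r,f\},
$$

$$
\mathcal B=\{z:\langle z-p_j,\nu_j\rangle<0\text{ for }j=r,f\}\setminus I.
$$

The corridor has a narrow arm of width $2.927$ and a wide arm of width $4.507$. Its sections parallel to $\nu_f$ vary monotonically from $4.36$ to $4.507$.

The *reference run* comes along the narrow arm at heading $-\alpha_r$. It turns at full lock about $C=0$ and leaves along the wide arm at heading $\alpha_f$. Its straight parts have clearance above $0.54$.

On the arc, the distances to the outer walls are $F+\rho_j(1-\cos\theta)$. The distance to $I$ is at least $F+|p_i|(1-\cos\theta)$. Hence, in the bend,

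$$
c(C,\theta)\ge F+\theta^2-|C|\qquad(-\alpha_r\le\theta\le\alpha_f).
\tag{6}
$$

### 3.3 The lot

In separate coordinates, let the *fork* be the union of

- two prongs $\{-40<x<0,\ |y\pm x/5|<1.5\}$;
- an aisle $(-5,10)\times(-2.5,2.5)$;
- a bay $[10,15.5)\times(-1.4,1.4)$, of the size Shavit uses.

The goals are centred in the bay, so their static fit is $F$.

Take two copies of the bend with arms 30 m long. Attach bend 1 to one prong by its *wide* arm. Attach bend 2 to the other prong by its *narrow* arm. In each case overlap the ends slightly, and make the straight part of the reference run continue the prong's centreline. Reflect the copies as needed so that their free arms turn away from the $x$-axis.

Enclose this driveway in thin polygonal walls, leaving the two free ends open. Place it in a large square yard, with the start far from every wall. Choose the yard so large that a single run in either gear, with clearance above $1$, can turn the car round at the start. Such a run should also reach a distant pose on the outward extension of either free arm, facing either way. Call the obstacle set $O_0$.

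Each task has a *base path*:

- Forward-in is one forward run through bend 1, following the reference run.
- Reverse-in goes forward in the yard and then reverses through bend 2, following the reference run backward in time.

In the fork, the axle follows the prong's centreline, a full-lock arc tangent to the $x$-axis, and then that axis. Clearance exceeds $0.57$ along the centreline. During the arc the body stays within $|x|<4.2$, $|y|<1.7$. Thus each base path has clearance above $F$, except at the critical pose and on the final straight into the bay.

We may move the arc's centre by one small vector before the critical heading and by another after it. Shallow S-curves on the straight arms then rejoin the base path, with no reversal and with clearance above $0.52$. We call this *rejoining*.

A **$\varrho$-perturbation** is a closed obstacle set $O\supseteq O_0$ whose added points lie within $\varrho$ of the six contact points. It lowers clearances by at most $\varrho$. We always take $\varrho$ small, so the bay is unaffected.

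### 3.4 Each task has only one cheap bend

A *sweep* of a heading interval is a piece of path whose heading runs from the lower endpoint to the upper one without leaving the interval. We allow the piece to be read backward in time.

**Lemma 1 (every good path crosses a bend).** There are constants $M,\varphi_0,\varepsilon_0>0$ such that the following hold for $0\le\varepsilon\le\varepsilon_0$, in every perturbation.

(a) A pose in a bend, at least 1 m from the ends of its arms, with $|\theta|\le\varphi_0$ and $c\ge F-\varepsilon$, satisfies

$$
|C|\le M(\theta^2+\varepsilon).
\tag{7}
$$

(b) Every path for either task with clearance at least $F-\varepsilon$ contains one of two kinds of crossing. A *direct crossing* sweeps $[-\varphi_0,\varphi_0]$ in bend 1 for $T_F$, or in bend 2 for $T_R$. In a *flipped crossing*, the flipped poses sweep that interval in the other bend.

*Proof.* (a) Put $\eta=\varepsilon+3\theta^2$. The outer corners give $\langle C,\nu_j\rangle\le\eta$ for $j=r,f$. Choose $W$ with $\langle W,\nu_r\rangle=\langle W,\nu_f\rangle=1$. Then $C'=C-\eta W$ lies in the cone $I-p_i$. On that cone, $\langle C',n_\theta\rangle$ is at most a negative constant times $|C'|$.

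The point $z=p_i+0.999\,C'$ belongs to $I$. Since $|C'|<100$ and $z-C=p_i-0.001\,C'-\eta W$, this point faces the car's inner side. Its distance from the body is

$$
F+0.001\langle C',n_\theta\rangle+O(\eta).
$$

That distance is at least $F-\varepsilon$, so $|C'|=O(\eta)$.

(b) Take $\varepsilon_0<0.05$, so that clearance exceeds $0.45$. Consider the path after its body centre last passes 10 m into a free arm.

In a bend, the car's axis cannot be parallel to $\nu_f$, because the sections are shorter than $4.5+0.9=5.4$. In the fork, the axis cannot be vertical. That would require connected vertical sections longer than $5.4$ over a horizontal range of $1.8$, and such sections occur only for $-7.5<x<-6$.

In a straight arm, an axis deviation $\phi\in[0,\pi/2]$ needs width $4.5\sin\phi+1.8\cos\phi+0.9$. This forces $\phi<3^\circ$ in the narrow arm and $\phi<27^\circ$ in the wide arm or a prong. Consequently "nose towards the bay" and "tail towards the bay" are consistently defined throughout the driveway, and the car cannot change from one to the other. Forward-in travels nose first and reverse-in tail first.

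The path traverses a bend. There, represent each footprint by its pose with heading in $(\alpha_f-\pi/2,\alpha_f+\pi/2)$. This heading is below $-7^\circ$ in the narrow arm and above $10^\circ$ in the wide arm, so it sweeps $[-\varphi_0,\varphi_0]$. The representative is the car's own pose exactly when the car goes nose first through bend 1 or tail first through bend 2. $\square$

**Lemma 2 (flipped crossings are expensive).** There is $c_1>0$ such that, for all sufficiently small $\varepsilon>0$, a flipped crossing with clearance at least $F-\varepsilon$ has at least $c_1/\varepsilon$ runs.

*Proof.* Let $(C,\theta)$ be the flipped pose, and restrict to a sweep of $[-\sqrt\varepsilon,\sqrt\varepsilon]$. By (7), $|C|\le2M\varepsilon$. The true rear axle is at $C+Rn_\theta+2.7u_\theta$. It cannot slip sideways, so

$$
\frac{d}{dt}\langle C,n_\theta\rangle=\bigl(2.7+\langle C,u_\theta\rangle\bigr)\dot\theta .
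$$

Integration gives

$$
5.4\sqrt\varepsilon\le4M\varepsilon+2M\varepsilon\int|\dot\theta|\,dt.
$$

The total turning is therefore at least a constant times $\varepsilon^{-1/2}$.

The axle stays in a disc of radius $O(\sqrt\varepsilon)$, with nearly constant heading. Each run thus has length $O(\sqrt\varepsilon)$ and turns through $O(\sqrt\varepsilon)$. Dividing proves the bound. $\square$

---

## 4. Both ladders can be prescribed

### 4.1 The realization theorem

**Theorem 1 (prescribed ladders).** For every $\varrho>0$ there is $\lambda>0$ with the following property. Let $(a_k)_{k\ge0}$ and $(b_k)_{k\ge0}$ be nondecreasing, at most $F$, and satisfy

$$
\sum_k\sqrt{F-a_k}+\sum_k\sqrt{F-b_k}\le\lambda .
\tag{8}
$$

Then some $\varrho$-perturbation has

$$
\boxed{A_{2k}(T_F)=a_k,\qquad A_{2k+1}(T_R)=b_k\qquad\text{for all }k\ge0.}
\tag{9}
$$

It adds countably many posts, and only finitely many if both sequences reach $F$. If the first gear is left free, the same scene has $A_K(T_F)=a_{\lfloor K/2\rfloor}$ and $A_K(T_R)=b_{\lfloor K/2\rfloor}$.

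We place one three-post *gate* in bend 1 for each $a_k<F$. The gate is free to pass at clearances up to $a_k$, and costs exactly two reversals at larger clearances below $F$. The gates must be packed into a short arc without interfering with each other. Bend 2 is treated in the same way using $(b_k)$. Throughout, $\lambda$ is sufficiently small.

### 4.2 The gates

Put $\delta_k=F-a_k$, and define

$$
\ell_0=8\sqrt{\delta_0},\qquad \ell_{k+1}=8\sqrt{\delta_k},\qquad
\theta_k=-4\ell_k-8\sum_{j>k}\ell_j .
$$

The *cells* $J_k=[\theta_k-4\ell_k,\theta_k+4\ell_k]$ are consecutive heading intervals accumulating at $0$. Their total length is $O(\lambda)$, and $\ell_k\ge\ell_{k+1}$.

Define centres

$$
C_k=-\sum_{j\ge k}(a_{j+1}-a_j)\,n_{\theta_{j+1}}.
$$

They satisfy

$$
|C_k|\le\delta_k,\qquad |C_k-C_m|\le a_k-a_m\quad(k\ge m).
\tag{10}
$$

For each $k$ with $\delta_k>0$, gate $k$ consists of the posts

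$$
\begin{aligned}
o_{k,r}&=C_k+Q_{\theta_k-\ell_k}\,p_r(a_k),\\
o_{k,i}&=C_k+Q_{\theta_k}\,p_i(a_k),\\
o_{k,f}&=C_k+Q_{\theta_k+\ell_k}\,p_f(a_k).
\end{aligned}
\tag{11}
$$

A full-lock arc about $C_k$ passes them in this order, each at distance $a_k$. We call the rotation angle in (11) the post's *own heading*.

All posts lie within $O(\lambda)$ of the contact points and accumulate only there. They therefore define a $\varrho$-perturbation.

### 4.3 The witness

We construct a forward-in path with $2K$ reversals and clearance at least $d=a_K$. We may assume $\delta_k>0$ for $k<K$, because larger budgets follow by monotonicity once $F$ is reached.

For $k\le K$, put

$$
X_k=C_k+(d-a_k)n_{\theta_k}.
$$

Then $X_K=C_K$, and

$$
X_{k+1}-X_k=(d-a_k)(n_{\theta_{k+1}}-n_{\theta_k}).
$$

This is a nonnegative multiple of $u_{\bar\theta_k}$, where $\bar\theta_k=\theta_k+2\ell_k+2\ell_{k+1}\in J_k$.

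Enter the bend on the full-lock forward arc about $X_0$. For each $k<K$, put $\sigma_k=12\delta_k$ and interrupt the full-lock motion with four straight moves:

1. forward by $\sigma_k$, at heading $\theta_k-2\ell_k$;
2. reverse by $2\sigma_k\cos2\ell_k$, at heading $\theta_k$;
3. forward by $\sigma_k$, at heading $\theta_k+2\ell_k$;
4. forward by $|X_{k+1}-X_k|$, at heading $\bar\theta_k$.

The first three moves carry $C$ round the triangle with vertices $X_k$, $X_k+Y_+$ and $X_k+Y_-$, where

$$
Y_\pm=\sigma_k\bigl(\pm\cos2\ell_k\,u_{\theta_k}+\sin2\ell_k\,n_{\theta_k}\bigr).
$$

The fourth carries it to $X_{k+1}$. After the last gate treated this way, stay on the arc about $C_K$. Rejoin the base path at both ends. The path has exactly $2K$ reversals.

For $|\theta|\ge\varphi_0$, (6) leaves fixed slack above $F$, which absorbs the $O(\lambda)$ changes. It remains to check $|\theta|\le\varphi_0$.

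*Distant posts and the walls.* Suppose the heading is in $J_m$ with $m<K$. Count headings before $J_0$ as $m=0$. Then $|C|\le14\delta_m$. By (3) and (10), a post of gate $k$ with own heading $\phi$ is at distance at least

$$
F+(\theta-\phi)^2-16\,\delta_{\min(k,m)}.
\tag{12}
$$

This is at least $F$ in each of the following cases:

- $k<m$, since $|\theta-\phi|\ge3\ell_k$;
- $k>m$, since $|\theta-\phi|\ge3\ell_{m+1}=24\sqrt{\delta_m}$;
- $k=m$ and $|\theta-\phi|\ge\ell_m/2$.

The walls are also at distance at least $F$, by (6) and $|\theta|\ge8\ell_{m+1}$.

*A nearby outer post.* Let $k<K$ and $|\theta-\phi|<\ell_k/2$. The centre is $X_k+Y_+$ at the rear post and $X_k+Y_-$ at the front post. Project $o_{k,j}-C$ onto $Q_\phi\nu_j$ and use (5). The distance is at least

$$
a_k-\delta_k+\sigma_k\sin(\alpha_j-\ell_k)\ge F,
$$

because $\sin(\alpha_j-\ell_k)\ge1/6$.

*A nearby inner post.* Here $C=X_k+Y$ with $Y$ on the segment $[Y_-,Y_+]$. Thus $o_{k,i}-C=(\rho_i-d)n_{\theta_k}-Y$, and

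$$
|o_{k,i}-C|^2\le(\rho_i-d)^2-2(\rho_i-d)\sigma_k\sin2\ell_k+\sigma_k^2\le(\rho_i-d)^2.
$$

The last step uses $\sigma_k=O(\ell_k^2)$. By (5), the distance is at least $d$.

*The final arc.* All remaining poses have centre $C_K$. Gates $k<K$ are covered by the estimate (12) with $m=K$. For $k\ge K$, (5) and (10) give distance at least

$$
a_k-|C_k-C_K|\ge a_K.
$$

The walls are at distance at least $F-|C_K|\ge a_K$.

Hence $A_{2K}(T_F)\ge a_K$. The same construction in bend 2, read backward in time, gives reverse-in clearance $b_K$. That path needs one further reversal in the yard if it must begin in forward gear, and none otherwise.

### 4.4 The upper bound

Suppose a forward-in path, opening in either gear, has clearance above $a_K$ and at most $2K+1$ reversals. Then $\delta_K>0$, since the goal has clearance $F$.

Monotonicity and (8) give $\delta_K\le\lambda^2/(K+1)^2$. A flipped crossing would therefore need more than $2K+2$ runs, by Lemma 2. So the path has a direct crossing, which contains successive sweeps of $J_0,\dots,J_K$.

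Fix $k\le K$. During the sweep of $J_k$, (7) makes $C-C_k$ small. Apply (4) to the three posts of gate $k$. Their normals positively span the plane, so clearance above $a_k$ gives

$$
|C-C_k|=O\bigl(|C-C_k|^2+\ell_k^2\bigr),
\qquad\text{hence}\qquad
|C-C_k|=O(\ell_k^2).
\tag{13}
$$

Inside this sweep, take a sweep of the middle interval $[\theta_k-2\ell_k,\theta_k+2\ell_k]$. Both before and after it, the axle advances by $2R\ell_k+O(\ell_k^2)$ in direction $u_{\theta_k}$. There is therefore forward motion on both sides of it.

We claim that the middle sweep contains reverse motion. Suppose it does not.

By (13), each post's alignment angle is within $O(\ell_k^2)$ of its own heading. By continuity, the rear, inner and front posts are aligned at some times $t_r<t_i<t_f$. Move the origin to $C_k$, and write the posts as $o_r,o_i,o_f$. Equality in (5) gives

$$
|o_r-C(t_r)|>|o_r|,\qquad |o_i-C(t_i)|<|o_i|,\qquad |o_f-C(t_f)|>|o_f|.
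$$

The rear post is behind the axle line and the front post is ahead of it. By (2), forward motion cannot decrease $|o_r-C|$ and cannot increase $|o_f-C|$. Both outer inequalities therefore hold at time $t_i$.

Put $Z=C(t_i)$. The convex set

$$
\{z:|z-Z|\ge|z|\}
$$

contains $0$, $o_r$ and $o_f$, but not $o_i$. Yet $o_i$ lies inside their triangle, by §3.1. This contradiction proves the claim.

Each of the $K+1$ sweeps thus contains forward, reverse and forward motion, in that order. The path has at least $2K+2$ reversals, a contradiction.

The argument applies equally to reverse-in in bend 2, read backward in time. Together with (1) and §4.3, it proves Theorem 1. $\square$

### 4.5 Every ranking occurs

**Corollary 1 (arbitrary overtaking).** Fix $\varrho>0$.

(a) For every sequence $e_k\in\{-1,0,1\}$, some $\varrho$-perturbation has $\operatorname{sgn}\Delta_{2k+1}=e_k$ for all $k$.

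(b) In some $\varrho$-perturbation, $K^*(T_R;d)/K^*(T_F;d)$ has lower limit $0$ and upper limit $\infty$ as $d\uparrow F$.

In both cases the two tasks have unlimited-correction margin $F$.

*Proof.* For (a), take $a_k=F-\mu4^{-k}$ and $b_k=F-\mu4^{-k}(1-e_k/2)$, with $\mu>0$ small.

For (b), choose positive integers $N_j\ge j\sum_{i<j}N_i$. Then choose a strictly decreasing sequence $\varepsilon_j\to0$ with $\sum N_j\sqrt{\varepsilon_j}\le\lambda$. Let the value $F-\varepsilon_j$ occur $N_j$ times in $(a_k)$ for even $j$, and $N_j$ times in $(b_k)$ for odd $j$. By (9),

$$
K^*(T_F;d)=2\,\#\{k:a_k\le d\},\qquad K^*(T_R;d)=1+2\,\#\{k:b_k\le d\}.
$$

Evaluate the ratio at $d=F-\varepsilon_j$. $\square$

These overtakings do not come from gear parity. They occur among the odd budgets alone, and they persist when the first gear is free.

**The off-centre axle is essential here.** Suppose the axle passed through the body centre. The flip would then map admissible paths to admissible paths, with the gears exchanged. Prefixing a forward turnaround in the yard would give $|K^*(T_R;d)-K^*(T_F;d)|\le1$ for $d<F$. The offset $2.7$ in Lemma 2 is what removes this coupling.

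---

## 5. The limits of prescription

### 5.1 The square root is sharp for this lot

Theorem 1 allows a ladder to stay at $F-\varepsilon$ for about $\lambda\varepsilon^{-1/2}$ rungs and then jump to $F$. No other obstacles near the contact points can lengthen that plateau by more than a constant factor.

**Theorem 2 (plateau bound).** There are $\varrho_0,\varepsilon_1,M_0>0$ such that the following holds in every $\varrho_0$-perturbation. Suppose $A_0(T_F)=F-\varepsilon$ with $0<\varepsilon\le\varepsilon_1$, and that $A_K(T_F)=F$ for some finite $K$. Then

$$
A_K(T_F)>F-\varepsilon\quad\text{for some }K\le M_0\,\varepsilon^{-1/2}.
$$

Appendix A gives the proof.

To see that this makes (8) sharp, take $N=\lceil M_0\varepsilon^{-1/2}\rceil$. Let $a_k=F-\varepsilon$ for $k<N$ and $a_k=F$ afterwards. No $\varrho_0$-perturbation has this ladder. Yet for every $s>1/2$,

$$
\sum_k(F-a_k)^s=N\varepsilon^s\longrightarrow0\qquad(\varepsilon\to0).
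$$

Thus, for $\varrho\le\varrho_0$, Theorem 1 fails with any larger exponent. It also fails with exponent $1/2$ if $\lambda$ is too large.

### 5.2 An obstruction for every bounded lot

A different lot might allow more ladders, but it cannot allow them all.

**Theorem 3 (unrealizable ladders).** For every $s>1$ and $\lambda>0$, there is a nondecreasing sequence $a_k\uparrow F$ with $\sum(F-a_k)^s<\lambda$ that is unrealizable. That is, no bounded lot, with any closed obstacle set and any single start and goal poses, has $A_{2k}(T_F)=a_k$ for all $k$.

At positive clearance, a bounded lot can be described to accuracy $\eta$ with $O(\eta^{-1/2}\log(1/\eta))$ bits. A slowly converging ladder can carry more information than that. Appendix B makes this argument precise.

---

## 6. Discussion and claim boundary

Shavit's caution about $\Delta_K$ cannot be replaced by a general monotonicity theorem. That remains so when the tasks share their start, static fit and ceiling, and when the car can turn round freely before entering. Any finite list of rungs satisfying (8) is compatible with either direction leading at all sufficiently large odd budgets, provided neither ladder has yet reached $F$.

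The claims have three limits.

First, Theorem 1 concerns one car and ladders close to the ceiling. We have not optimized $\lambda$. The resulting differences in clearance are very small, and we make no claim that drivers could perceive them.

Second, the lot contains an island, the walled driveway, and the added obstacles are ideal points. We do not treat island-free lots.

Third, the exponent $1/2$ is proved optimal only for the stated perturbations. For all bounded lots, the largest exponent permitting such a realization theorem lies between $1/2$ and $1$. We have not determined it.

---

# Appendix A. Proof of the plateau bound

Put $d=F-\varepsilon$. We cut a run of clearance at least $d$ into $O(\varepsilon^{-1/2})$ pieces, improve each slightly, and join them again.

### A.1 Three clearances

Fix small closed discs about the contact points of bend 1. Let $c_j$ be the distance from the body to the obstacles in the disc about $p_j$. Near the critical pose, $c=\min(c_r,c_i,c_f)$. Each $c_j$ is a minimum of single-point distances $c_o$, which are smooth with uniformly bounded second derivatives.

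Consider an infinitesimal axle displacement $\zeta u_\theta+\chi n_\theta$ together with a leftward rotation $\psi$. For points $o$ of the three kinds, the differentials are approximately

$$
\begin{aligned}
r:&\quad 0.19\,\zeta-0.98\,\chi-0.72\,\psi,\\
f:&\quad -0.60\,\zeta-0.80\,\chi+2.33\,\psi,\\
i:&\quad \chi.
\end{aligned}
\tag{A1}
$$

Apart from rounding, the errors tend to zero with the discs and the neighbourhood of the critical pose. Fix both small. Next choose a small $\varphi\le\varphi_0$. Finally choose $\varrho_0$ and $\varepsilon_1$ much smaller than $\varphi^2$.

### A.2 A limiting run

By Lemmas 1 and 2, forward-in paths with no reversal and clearance tending to $d$ have direct crossings. Their sweeps of $[-\varphi,\varphi]$ have length $O(\varphi)$. By the Arzelà–Ascoli theorem, a subsequence converges to a forward sweep with $c\ge d$. On it, $|C|\le2M\varphi^2$.

Extend this sweep at both ends by full-lock left arcs, out to headings $\pm\varphi'$, where $\varphi'=\varphi\sqrt{2M+2}$. On these arcs, the distance to each outer wall, to $I$, and to each added point increases with $|\theta|$. Indeed, each is closest at a heading of size $O(\varphi^2)$. So $c\ge d$ persists.

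By (6), the clearance exceeds $F$ at $\pm\varphi'$. Continuing the arcs and rejoining gives a path from start to goal. Call its part between $\pm\varphi'$ the run $\gamma$, parametrized by arc length $s$. It has length $O(\varphi)$. The rest of the path has clearance at least $F$.

At every heading $|\theta|\le\varphi'$ there is a nearly critical pose $(Z,\theta)$ with clearance at least $F$. For $|\theta|\ge\varphi$, take $Z=0$. For $|\theta|\le\varphi$, take a limit of poses on paths with boundedly many reversals and clearance tending to $F$. Such paths exist by hypothesis and have direct crossings by Lemma 2.

Since the three normals positively span the plane, translating away from $Z$ increases at least one $c_j$. Hence

$$
\max(c_r,c_i,c_f)\ge F\quad\text{along }\gamma.
\tag{A2}
$$

### A.3 Cutting the run

Let $g=\max(c_r,c_f)-d$. For small $t$,

$$
g(s+t)\le10\,g(s)+O(t^2).
\tag{A3}
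$$

To prove this, choose nearest points $o_r,o_f$ at $\gamma(s)$. Let $\Sigma$ be the convex combination of $c_{o_r}-d$ and $c_{o_f}-d$ whose $\psi$-derivative vanishes there. By (A1), both weights exceed $1/5$.

Along the run, $P(s\pm t)=P(s)\pm tu_{\theta(s)}+O(t^2)$, and the heading changes by $O(t)$. Therefore

$$
\Sigma(s+t)+\Sigma(s-t)=2\Sigma(s)+O(t^2).
$$

Both functions in the combination are nonnegative along the path, and $\Sigma(s)\le g(s)$. This gives (A3).

A *tight stretch* is the closure of a component of $\{g<\varepsilon/2\}$ that contains a point with $g\le\varepsilon/40$. By (A3), each has length at least a constant times $\sqrt\varepsilon$. There are thus $O(\varepsilon^{-1/2})$ of them.

Cut $\gamma$ at their endpoints, and call the other pieces *loose*. On a loose stretch, $g>\varepsilon/40$.

### A.4 Improving each stretch

Let $t>0$ be arbitrarily small. A *$j$-contact* is a point of $\gamma$ with $c_j=d$. By compactness, it suffices to displace each stretch by $O(t)$ so that the relevant distances increase to first order at every contact.

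On a tight stretch, (A2) gives $c_i\ge F$. Translate the stretch by $-tn_0$. By (A1), both outer clearances increase.

On a loose stretch, the $r$-contacts and $f$-contacts form disjoint compact sets. There are therefore finitely many *gaps*: intervals containing neither kind, but bounded by one contact of each kind.

We choose a function $\psi$ equal to $-3$ at $r$-contacts and $+3$ at $f$-contacts. It is monotone within each gap and locally constant elsewhere. If there are no such contacts, take $\psi=0$. Shift the initial position by $t$ to the car's right, and replace the heading by $\theta+t\psi$.

The stretch has length $O(\varphi)$. The first-order axle displacement thus has $\chi=1+O(\varphi)$ and $\zeta=O(\varphi)$. By (A1), this improves contacts of all three kinds. It remains to make the heading changes admissible.

If the curvature in a gap is not almost everywhere at its limit in the required direction, choose $\psi$ Lipschitz. Support its derivative where the curvature is bounded away from that limit. The new curvature is then admissible for small $t$.

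A gap from an $f$-contact to an $r$-contact cannot be at full right lock throughout. By (A1), that would take $c_f$ below $d$ immediately.

The only remaining case is a gap $(s_1,s_2)$ from an $r$-contact to an $f$-contact at full left lock. Let $\psi$ jump at its midpoint. Realize the jump by a forward-left arc and a reverse-right arc, each at full lock and each turning through $3t$. This costs two reversals and displaces the axle by $O(t^2)$. Only an inner contact is possible at the midpoint, and the rightward displacement still improves it during these arcs.

There are few such gaps. Let $o$ be a nearest rear obstacle point at $s_1$. By (A1), full left lock minimizes the derivative of $c_o$ along a forward run. If this minimum were positive at $s_1$, then $c_o<d$ just before $s_1$. It is therefore nonpositive, and

$$
\varepsilon/40<g(s_2)=c_r(s_2)-d\le c_o(s_2)-d=O\bigl((s_2-s_1)^2\bigr).
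$$

These disjoint gaps consequently number $O(\varepsilon^{-1/2})$.

### A.5 Joining the stretches

At an interior cut, $c_i\ge F$ and one of $c_r,c_f$ equals $d+\varepsilon/2$. A short straight move increases the other: forward for $c_r$, reverse for $c_f$. It reaches a pose with $c>d$.

Make this move, with a length independent of $t$, from both displaced endpoints. Both moves keep $c>d$. They end $O(t)$ apart, with slack independent of $t$. For small $t$, a Reeds–Shepp path joins their ends with $c>d$.

Each joint costs at most six reversals. The two ends of $\gamma$ already have slack and need no straight move. The resulting path has clearance above $d$ and $O(\varepsilon^{-1/2})$ reversals. $\square$

---

# Appendix B. Proof of the obstruction for bounded lots

### B.1 Few obstacle points determine the clearance

Let the lot lie in the disc of radius $D$ about the origin. Discard obstacle points outside radius $D+1$, leaving a compact set $O$. We claim there is $O'\subseteq O$, with $O_D(\eta^{-1/2})$ points, such that

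$$
\operatorname{dist}(z,O')\le\operatorname{dist}(z,O)+\eta
\qquad\text{whenever }\operatorname{dist}(z,O)\ge1/4.
\tag{B1}
$$

Cover $O$ by $O_D(1)$ compact pieces, each contained in a disc of radius $1/10$. For one piece, let $z(\phi)$ trace the concentric circle of radius $1/8$. The segment from any $z$ in (B1) to its nearest point in the piece crosses this circle. It therefore suffices to approximate distances on the circle.

The functions $\phi\mapsto|z(\phi)-o|$ have uniformly bounded first and second derivatives. Their lower envelope, minus a fixed multiple of $\phi^2$, is concave with bounded slopes. Divide $[0,2\pi]$ into $O(\eta^{-1/2})$ intervals, inside each of which both $\phi$ and the slope vary by at most $\sqrt\eta$.

Keep one nearest point for the midpoint of each interval. Its distance function touches the envelope from above there, so it exceeds the envelope by $O(\eta)$ on that interval. Rescaling $\eta$ proves (B1).

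### B.2 Counting ladders

Fix $\omega\in(1/s,1)$ and a small $\mu\le1/10$. Given bits $\beta_1,\beta_2,\dots$, define

$$
a_k=F-\mu\,(m+\beta_m/2)^{-\omega}\qquad\text{for }5(m-1)\le k<5m.
\tag{B2}
$$

Every such sequence is nondecreasing, is at least $0.4$, and tends to $F$. For small $\mu$, all of them satisfy $\sum(F-a_k)^s<\lambda$.

Suppose a task within the disc of radius $D$ realizes one of these sequences. Describe it by rounding $O'$ to a grid of mesh $\eta$, and its start and goal poses to a grid of mesh $\eta^2$. There are at most $\exp\bigl(O_D(\eta^{-1/2}\log(1/\eta))\bigr)$ descriptions.

Let two such tasks have the same description, with ladders $(a_k)$ and $(a_k')$. By (B1), their clearance functions differ by $O(\eta)$ wherever both are at least $1/4$.

Follow a path of clearance at least $0.39$ in the first scene. Its clearance in the second scene starts above $0.39$. By continuity and the preceding estimate, it never falls to $1/4$. It therefore stays within $O(\eta)$ of its clearance in the first scene.

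Correct the two endpoints with Reeds–Shepp paths of length $O(\eta)$, and add tiny forward moves to meet the gear rules. This adds at most eight reversals. Hence

$$
a'_{k+4}\ge a_k-O(\eta),
$$

and the same holds with the tasks exchanged.

For $m\le N$, the two possible values in block $m$ of (B2) differ by at least a constant times $N^{-1-\omega}$. Take $\eta$ to be a sufficiently small multiple of $N^{-1-\omega}$. Applying the last inequality at the start of each block shows that the description determines $\beta_1,\dots,\beta_N$.

The number of realizable initial strings of length $N$ is therefore at most

$$
\exp\bigl(O(N^{(1+\omega)/2}\log N)\bigr)=2^{o(N)}.
$$

For independent fair bits, realization within the disc of radius $D$ has probability zero. Taking the union over integer $D$, almost every sequence (B2) is realized by no bounded lot. $\square$
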